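\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}
\newcommand{\remarkend}{\hfill$\blacktriangleleft$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\eul}{\mathrm e}
\newcommand{\relu}[1]{|#1|_+}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hull}[1]{\textbf{hull}~$#1$}
\DeclareMathOperator{\diam}{diam}

\begin{document}
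\title{The Price of Hull Initialization in Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hull initialization lets the edge of each ReLU neuron pass through a random convex combination of a few samples. We show that in deep networks no scaling of the weights can then preserve both the derivatives and the distances between samples. For every data set, all widths, all rotation invariant weights of finite variance, and $T\ge\ln L$, the expected fraction of pairs whose distance after $L$ layers is at least $\eul^{-T}$ is $O(T^2/L)$. Here distances are measured relative to the spread of the inputs and the root mean square derivative. For wide networks with normal weights we construct data sets that attain this bound up to a constant. The gap between derivatives and typical distances is therefore at least $\exp(c\sqrt L)$, and the exponent $\sqrt L$ is optimal. For normal weights and nearly equidistant samples the gap is exponential, and we compute its rate.
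\end{abstract}

\section{Introduction}

An initialization of a deep ReLU network is expected to do two things. It should keep signals and gradients at a reasonable size across the layers, and it should produce neurons that act non-linearly on the data. The weight scaling of He et al.~\cite{He15} addresses the first requirement. Steinwart \cite{St19} showed that the zero biases used with it can fail the second, and he proposed to compute the biases from the data instead. His \emph{hull initialization} performed well in experiments with up to eight hidden layers, and zero biases were later proved to make gradient descent inconsistent on certain distributions \cite{HoSt22}. The effect of the new biases on the first requirement was handled in \cite{St19} by trying several weight scalings. Our first goal is to show that at large depth no scaling works. Our second goal is to determine how far the two requirements can be reconciled.

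Let us fix some notation. We write $\relu t:=\max\{0,t\}$, and $\norm\cdot$ is the Euclidean norm. A neuron with weight vector $a$ and bias $b$ is the function $h(x)=\relu{\ip ax+b}$, and its \emph{edge} is the hyperplane $\ip ax+b=0$. A layer $H_l:\R^{m_{l-1}}\to\R^{m_l}$ consists of $m_l$ neurons, and we study the map
\[
 \Phi_L:=H_L\circ\dots\circ H_1
\]
on a data set $D=(x_1,\dots,x_n)$. Samples may be repeated, but they are not all equal. Labels play no role. Hull initialization sets $b:=-\ip az$, where $z$ is a random convex combination of a few samples, taken as they enter the layer.

For zero biases and for hull biases alike, the mean square of every derivative of $\Phi_L$ in a unit direction equals a number $G_L$ that depends only on the widths and the weight variances. For zero biases and infinite width, distances follow $\sqrt{G_L}$ up to a factor of order $L$, because normalized lengths are preserved and angles decay like $1/L$, see \cite{HaDoRo19,JaNi24}. For hull biases we show that two random samples $X,X'$ of $D$ satisfy
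\begin{equation}\label{intro}
 P\Bigl(\norm{\Phi_L(X)-\Phi_L(X')}\ge \eul^{-T}\sqrt{G_L}\,\diam D\Bigr)\le C\,\frac{T^2}{L}\,,\qquad T\ge\max\{1,\ln L\}.
\end{equation}
This holds for all rotation invariant weights of finite variance, and $C$ depends neither on the data, nor on $n$, nor on the widths. In the worst case over data sets and widths, \eqref{intro} is sharp up to the constant.

A tension between non-linearity and exploding gradients has been observed before, notably by Philipp et al.~\cite{PhSoCa17}. The closest quantitative results concern other data-dependent methods. Luther and Seung \cite{LuSe19} found exponentially growing gradients in wide networks with centered pre-activations, and Yang et al.~\cite{Ya19} established this for batch normalization by a mean field analysis at the fixed point in which all samples are equidistant. The data need not approach such a fixed point, however. For example, centering can separate a single sample from all the others \cite{Na24}. Our bound \eqref{intro} uses neither a fixed point nor a wide limit, and the exponent it gives, $\sqrt L$ instead of $L$, is not visible at the equidistant fixed point. We are not aware of an earlier bound on this gap for hull initialization.

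In Section \ref{sec:one} we compute how much distance a single layer loses. In Section \ref{sec:general} we state \eqref{intro} for a larger class of bias initializations, show that it is optimal, and compute the exponential rate for nearly equidistant data. Section \ref{sec:proofs} contains the proofs.

\section{The simplest case: One hidden layer}\label{sec:one}

In this section we consider a layer $H:\R^d\to\R^m$ of independent and identically distributed neurons. By \emph{random samples} of $D$ we mean independent draws from its empirical measure. Since we wish to cover modifications of hull initialization as well, we first isolate the two properties that matter.

\begin{definition}\label{def:spread}
A distribution of $(a,b)\in\R^d\times\R$ is called:
\begin{enumerate}
\item \emph{Admissible}, if $a$ is rotation invariant with $0<\sigma^2:=\E\norm a^2/d<\infty$, and $(-a,-b)$ has the same distribution as $(a,b)$.
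\item \emph{$(N,\kappa)$-spread over $D$}, where $N\ge2$ and $\kappa\in[0,1]$, if $(a,b)$ can be realized together with random samples $X_1,\dots,X_N$ that are independent of $a$ such that
\[
 P\bigl(-b\in I\,\big|\,a,X_1,\dots,X_N\bigr)\ge\kappa\,.
\]
Here $I$ is the closed middle half of the interval $[\min_i\ip a{X_i},\max_i\ip a{X_i}]$.
\end{enumerate}
\end{definition}

Apart from these conditions, the bias may depend on the weights and the data in any way. Every distribution is $(N,0)$-spread.

\begin{example}[Hull initialization]\label{ex:hull}
Let $b:=-\ip az$ with the \emph{anchor} $z:=\sum_{i=1}^{N'}\lambda_iX_i$, where $\lambda$ is uniformly distributed on the probability simplex and $z$ is independent of $a$. As in \cite{St19}, the rule \hull{+N} takes $N'=N$, and \hull{-N} takes $N'$ uniformly from $\{1,\dots,N\}$. The experiments of \cite{St19} use $N=5$ and the rotation invariant weights \textbf{He}, \textbf{sphere}, and \textbf{ball}, for which $\E\norm a^2$ equals $2$, $1$, and $4/3$. All these choices are admissible.

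For $N\ge2$, the rule \hull{+N} is $(N,2^{1-N})$-spread. Indeed, take two vertices of the simplex at which $\ip az$ is minimal and maximal, and let $\mu$ be their midpoint. The image of the simplex under $\lambda\mapsto(\lambda+\mu)/2$ has relative volume $2^{1-N}$, and on this image we have $\ip az\in I$. Consequently, \hull{-N} is $(N,2^{1-N}/N)$-spread.

If the $X_i$ are affinely independent, then $z$ is uniformly distributed on their convex hull, which is how \cite{St19} describes the rule. If one insists on the uniform distribution for affinely dependent samples too, the same argument gives the same values of $\kappa$.
\end{example}

We write $\partial_v$ for the one-sided derivative in direction $v$, with all weights and biases held fixed. The next proposition compares derivatives with distances.

\begin{proposition}\label{prop:layer}
Assume that the neurons are admissible, and let $g:=m\sigma^2/2$. Then for all $x,y,v\in\R^d$ we have
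\[
 \E\norm{\partial_vH(x)}^2=g\norm v^2\qquad\mbox{and}\qquad
 \E\norm{H(x)-H(y)}^2=g\bigl(\norm{x-y}^2-\Lambda(x,y)\bigr)\,,
\]
where the \emph{loss} $\Lambda(x,y):=2\sigma^{-2}\,\E\,\relu{-(\ip ax+b)(\ip ay+b)}$ satisfies $0\le\Lambda(x,y)\le\norm{x-y}^2/2$.
\end{proposition}

The loss is caused by the neurons whose edge separates $x$ from $y$. For samples $x,y$ such neurons are \emph{fully active} in the terminology of \cite{St19}. Full activity alone does not make the loss large, since the anchor $z=\lambda x+(1-\lambda)y$ only gives $\Lambda(x,y)=2\lambda(1-\lambda)\norm{x-y}^2$. For spread edges, however, we have the following lower bound.

\begin{lemma}\label{lem:loss}
Assume that the neurons are admissible and $(N,\kappa)$-spread over $D$. For random samples $X_1,\dots,X_{N+2}$, let $\Delta$ be their diameter, and let $\Pi$ be the maximum of $\norm{X_i-X_j}\,\norm{X_k-X_l}$ over all distinct indices $i,j,k,l$. Then every non-increasing $\omega:[0,\infty)\to[0,\infty)$ satisfies
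\[
 \E\bigl[\omega(\norm{X_1-X_2}^2)\,\Lambda(X_1,X_2)\bigr]\ge c_N\,\kappa\;\E\bigl[\omega(\Delta^2)\,\Pi\bigr]\,,
 \qquad c_N:=\frac1{2\pi(N+1)(N+2)}\,.
\]
\end{lemma}

Let $s(D):=(\E\norm{X_1-X_2}^2)^{1/2}$ denote the root mean square distance of the samples. The choice $\omega=1$ leads to a first contraction.

\begin{corollary}\label{cor:variance}
Under the assumptions of Lemma \ref{lem:loss} we have $\E\,s^2(H(D))\le g\,(1-c_N\kappa/n)\,s^2(D)$.
\end{corollary}

The order $1/n$ cannot be improved. If all samples but one coincide, then hull initialization only causes a loss when it draws the exceptional sample. Since $n$ is usually much larger than $L$, iterating Corollary \ref{cor:variance} says very little, and we are left with two questions.
\begin{description}
\item[Q1.] How large is the gap between derivatives and typical distances that hull initialization creates on \emph{every} data set, regardless of its size?
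\item[Q2.] How many edges can an admissible initialization spread if this gap is to remain polynomial in the depth, as it is for zero biases?
\end{description}

\section{The general situation}\label{sec:general}

We now consider $L$ layers of arbitrary widths $m_1,\dots,m_L$. Unless stated otherwise, $N\ge2$ is fixed. We assume that, given the preceding layers, the neurons of $H_l$ are independent and have a common distribution that is admissible and $(N,\kappa_l)$-spread over $\Phi_{l-1}(D)$. This distribution may depend on $D$ and on the preceding layers, but its parameters $\sigma_l$ and $\kappa_l$ are deterministic. We write
\[
 G_L:=\prod_{l=1}^L\frac{m_l\sigma_l^2}2\qquad\mbox{and}\qquad\kappa_*:=\kappa_1+\dots+\kappa_L\,.
\]
Thus $\kappa_*$ counts the spread neurons in units of full layers, and for hull initialization it is proportional to $L$.

Let us begin with the derivatives. They do not feel the biases at all, by the sign flip argument that Hanin and Nica \cite{HaNi20} used for independent biases.

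\begin{proposition}\label{prop:deriv}
For all $x$ and all unit vectors $v$ we have $\E\norm{\partial_v\Phi_L(x)}^2=G_L$. If the weights are normally distributed, then for all $t>0$ we also have
\[
 P\bigl(\norm{\partial_v\Phi_L(x)}^2\le\eul^{-t}G_L\bigr)\le\exp\Bigl(-t+\sum_{l=1}^L\frac{30}{m_l}\Bigr)+\sum_{l=1}^L(m_l+1)^22^{-m_l}\,.
\]
\end{proposition}

The distances behave differently, as our main result shows. From now on $X,X'$ are random samples of $D$ that are independent of the network, and probabilities refer to both the samples and the network.

\begin{theorem}\label{thm:upper}
There is a constant $C$ depending only on $N$ such that, for every data set $D$, every initialization as above with $\kappa_*>0$, and all $T\ge\max\{1,\ln\kappa_*\}$, we have
\[
 P\Bigl(\norm{\Phi_L(X)-\Phi_L(X')}\ge\eul^{-T}\sqrt{G_L}\,s(D)\Bigr)\le C\,\frac{T^2}{\kappa_*}\,.
\]
\end{theorem}

The square has a simple explanation. A pair only loses distance to edges that are generated at its own scale. The data can therefore protect itself by spreading over many scales, but there are only about $T$ dyadic scales between $1$ and $\eul^{-T}$. This reduces the loss per layer to about $1/T$, and a total loss of $T$ is then reached after $T^2$ layers.

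For hull initialization we obtain the following consequences.

\begin{corollary}\label{cor:hull}
For all $N\ge2$ and $\e\in(0,1)$ there are $c>0$ and $L_0$ such that, for $L\ge L_0$ and \hull{\pm N}, each of the following statements holds with probability at least $1-\e$:
\begin{enumerate}
\item For any given data set, widths, and admissible weights,
\[
 \norm{\Phi_L(X)-\Phi_L(X')}\le\eul^{-2c\sqrt L}\sqrt{G_L}\,s(D)\,.
\]
\item For normal weights, widths $m_l\ge30\sqrt L/c$, and any given unit vector $v$,
\[
 \norm{\partial_v\Phi_L(X)}\ge\eul^{-c\sqrt L}\sqrt{G_L}\,.
\]
\item For weights and widths as in ii) and $D=(0,\frac1n,\dots,\frac{n-1}n)$, the map $\Phi_L$ has at least $\frac16\min\{n,\eul^{c\sqrt L}\}$ linear pieces in $[0,1]$.
\end{enumerate}
\end{corollary}

\begin{remark}[Scaling the weights]
Whatever the value of $G_L$, parts \emph{i)} and \emph{ii)} show that most distances vanish or the derivatives explode, faster than any power of $L$. It does not help to multiply each layer by a positive factor computed from the data. The hull biases of the subsequent layers follow such a factor, so that the ratio of distances and derivatives stays the same.
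\remarkend\end{remark}

\begin{remark}[Number of knots]
The networks in part \emph{iii)} only need $O(L^{3/2})$ neurons. In contrast, Hanin and Rolnick \cite{HaRo19} showed that the expected number of linear pieces is at most proportional to the number of neurons, provided that the gradients and the bias densities are suitably bounded.
\remarkend\end{remark}

In view of the mean field results one might expect that $\sqrt L$ can be replaced by $L$. The next theorem shows that this is false, and that Theorem \ref{thm:upper} is optimal in both $T$ and $\kappa_*$. For its formulation we fix one of the rules \hull{\pm N} and a $\vartheta\in(0,1]$. The \emph{$\vartheta$-diluted} rule uses the hull anchor with probability $\vartheta$, and otherwise it uses the first sample as anchor. It is admissible with $\kappa_*=\vartheta L\,2^{1-N}/N$, and for $\vartheta=1$ it is hull initialization itself.

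\begin{theorem}\label{thm:lower}
There are $c>0$ and $T_0$, depending only on $N\ge2$, with the following property. For all $L\ge1$, $T\ge T_0$, and $\vartheta\in(0,1]$ there are a data set $D$ and an $m_*$ such that the $\vartheta$-diluted rule with normal weights and widths $m_1,\dots,m_L\ge m_*$ satisfies
\[
 P\Bigl(\norm{\Phi_L(X)-\Phi_L(X')}\ge\eul^{-T}\sqrt{G_L}\,\diam D\Bigr)\ge c\,\min\Bigl\{1,\frac{T^2}{\vartheta L}\Bigr\}\,.
\]
\end{theorem}

The data set consists of a heavy point at the origin and of about $T$ further points whose norms form a geometric progression. We choose their multiplicities and angles such that an infinitely wide layer reproduces the configuration exactly, only slightly smaller.

At the other extreme are data sets with a single scale, such as samples of a high-dimensional standard normal distribution. To describe their rate we define
\[
 \rho(\tau):=1-\frac1\pi\Bigl(\sqrt{1+2\tau}-\tau\arccos\frac\tau{1+\tau}\Bigr)\qquad\mbox{and}\qquad
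 \bar\rho:=\E\,\rho\bigl(\lambda_1^2+\dots+\lambda_{N'}^2\bigr)\,.
\]

\begin{theorem}\label{thm:simplex}
Consider \hull{\pm N} with $N\ge1$ and normal weights. There are $\delta_0>0$ and $C$, depending only on $N$, with the following property. Let $\delta\in(0,\delta_0]$, $\e\in(0,1)$, and $n\ge C/\delta$. Assume that $|\norm{x_j-x_k}^2-1|\le\delta$ for all $j\ne k$, and that $m_l\ge C\delta^{-2}\ln(nL/\e)$ for $l=1,\dots,L$. Then with probability at least $1-\e$ we have
\[
 (\bar\rho-C\delta)^L\le\frac{\norm{\Phi_L(x_j)-\Phi_L(x_k)}^2}{G_L}\le(\bar\rho+C\delta)^L\qquad\mbox{for all }j\ne k.
\]
Moreover, $1-1/\pi<\bar\rho\le 4/3-\sqrt3/\pi\approx0.782$, with equality for $N=1$, and \hull{+5} has $\bar\rho<0.73$.
\end{theorem}

Let us now return to our two questions.
\begin{itemize}
\item The answer to \textbf{Q1} is $\exp(\Theta(\sqrt L))$. Corollary \ref{cor:hull} gives this gap on every data set, and Theorem \ref{thm:lower} with $T=\sqrt L$ shows that no larger order holds uniformly. On nearly equidistant data the gap is exponential.
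\item The answer to \textbf{Q2} is $\Theta(\ln^2L)$ layers' worth of neurons. If a fixed fraction of the pairs is to keep the relative distance $L^{-p}$ for some $p\ge1$, then Theorem \ref{thm:upper} forces $\kappa_*=O(p^2\ln^2L)$ on every data set. Theorem \ref{thm:lower} attains this order on suitable data.
\end{itemize}
These results concern the network at initialization, and they do not contradict the good performance at moderate depth reported in \cite{St19}. Also, the data sets of Theorem \ref{thm:lower} depend on $L$. We do not know whether samples from a fixed distribution, say the uniform one on $[0,1]$, always show an exponential gap with a rate that is independent of $n$.

\section{Proofs}\label{sec:proofs}

Throughout this section, $c$, $C$, and their numbered versions denote positive constants that depend only on $N$, unless stated otherwise.

\subsection{Proofs for Section \ref{sec:one}}

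\begin{proofof}{Proposition \ref{prop:layer}}
We write $\alpha:=\ip ax+b$ and $\beta:=\ip ay+b$. Then $\partial_vh(x)=B\ip av$, where $B=1$ if $\alpha>0$, or if $\alpha=0$ and $\ip av>0$, and $B=0$ otherwise. If $\ip av\ne0$, then replacing $(a,b)$ by $(-a,-b)$ turns $B$ into $1-B$. This gives $\E(\partial_vh(x))^2=\sigma^2\norm v^2/2$. Moreover, checking the possible signs shows
\[
 (\relu\alpha-\relu\beta)^2+(\relu{-\alpha}-\relu{-\beta})^2=(\alpha-\beta)^2-2\relu{-\alpha\beta}\,.
\]
The two terms on the left have the same expectation, and summing over the neurons yields the second formula. The bound on $\Lambda$ follows from $\relu{-\alpha\beta}\le(\alpha-\beta)^2/4$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:loss}}
Let $M:=N+2$. We realize $(a,b)$ together with $X_3,\dots,X_M$ as in Definition \ref{def:spread}, and we take $X_1,X_2$ independent of all these variables. We write $\alpha_i:=\ip a{X_i}$. For $i<j$, let $\ell_{ij}$ be the minimum of $\relu{(\alpha_i-t)(t-\alpha_j)}$ over all $t$ in the middle half of the interval spanned by the other $N$ values $\alpha_k$. By the monotonicity of $\omega$, Definition \ref{def:spread}, and exchangeability, the left-hand side of the assertion is at least
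\begin{equation}\label{loss-h1}
 \frac{2\kappa}{\sigma^2}\,\E\bigl[\omega(\Delta^2)\ell_{12}\bigr]=\frac{4\kappa}{\sigma^2M(M-1)}\,\E\Bigl[\omega(\Delta^2)\sum_{i<j}\ell_{ij}\Bigr]\,.
\end{equation}
Let $\alpha_{(1)}\le\dots\le\alpha_{(M)}$ be the ordered values. Every $t$ in the middle half of $[\alpha_{(2)},\alpha_{(M-1)}]$ satisfies $t-\alpha_{(1)}\ge(\alpha_{(M-1)}-\alpha_{(1)})/4$ and $\alpha_{(M)}-t\ge(\alpha_{(M)}-\alpha_{(2)})/4$. The pair of extreme values alone thus gives
\[
 \sum_{i<j}\ell_{ij}\ge\frac1{16}(\alpha_{(M-1)}-\alpha_{(1)})(\alpha_{(M)}-\alpha_{(2)})\,.
\]
For real numbers $p\le q\le r\le s$ we have $(r-p)(s-q)=(q-p)(s-r)+(s-p)(r-q)$. Hence $(r-p)(s-q)$ is the largest of the three products that arise from splitting the four numbers into two pairs. For all distinct $i,j,k,l$ we conclude that
\[
 (\alpha_{(M-1)}-\alpha_{(1)})(\alpha_{(M)}-\alpha_{(2)})\ge|\alpha_i-\alpha_j|\,|\alpha_k-\alpha_l|\,.
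\]
We choose indices that attain $\Pi$. This choice does not depend on $a$, so by part \emph{i)} of Lemma \ref{lem:rot} the expectation of the right-hand side over $a$ is at least $2\sigma^2\Pi/\pi$. Inserting this into \eqref{loss-h1} gives the assertion.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:variance}}
Let $\mu:=\E\norm{X_1-X_2}$. Since $\Pi\ge\norm{X_1-X_2}\norm{X_3-X_4}$, Lemma \ref{lem:loss} gives $\E\Lambda(X_1,X_2)\ge c_N\kappa\mu^2$. If $x_i,x_j$ attain the diameter, then $\norm{x_i-x_k}+\norm{x_j-x_k}\ge\diam D$ for all $k$, and hence $\mu\ge\diam D/n$. It follows that $s^2(D)\le\mu\diam D\le n\mu^2$. Now we apply Proposition \ref{prop:layer}.
\end{proofof}

\subsection{Proofs for Section \ref{sec:general}}

\begin{proofof}{Proposition \ref{prop:deriv}}
The vectors $v_l:=\partial_v\Phi_l(x)$ satisfy $v_l=\partial_{v_{l-1}}H_l(\Phi_{l-1}(x))$, so the first assertion follows from Proposition \ref{prop:layer}. Now let the weights be normal. We condition on the first $l-1$ layers, assume $v_{l-1}\neq0$, and write $m:=m_l$. The sign flip in the proof of Proposition \ref{prop:layer} shows that $B$ is a fair coin that is independent of $\ip a{v_{l-1}}^2$. The number $K_l$ of neurons with $B=1$ is therefore binomial with parameters $m$ and $1/2$, and given $K_l$, the variable
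\[
 \xi_l:=\frac{\norm{v_l}^2/G_l}{\norm{v_{l-1}}^2/G_{l-1}}
\]
is distributed like $\frac2m\chi^2_{K_l}$. For $K\ge3$ we have
\[
 \E\frac1{\chi_K^2}=\frac1{K-2}\le\frac1{K+1}+\frac{15}{(K+1)(K+2)}\,.
\]
Since $\E(K_l+1)^{-1}\le2/m$ and $\E[(K_l+1)(K_l+2)]^{-1}\le4/m^2$, we get $\E[\xi_l^{-1}\mathbf 1_{\{K_l\ge3\}}]\le1+30/m$. Moreover, $P(K_l\le2)\le(m+1)^22^{-m}$. The assertion follows from Markov's inequality for $\prod_l\xi_l^{-1}$ on the event that all $K_l\ge3$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:upper}}
Let $X_1,\dots,X_{N+2}$ be random samples of $D$ that are independent of the network, and let
\[
 Y_i^l:=\frac{\Phi_l(X_i)}{\sqrt{G_l}\,s(D)}\,,\qquad R_l:=\norm{Y_1^l-Y_2^l}^2\,.
\]
Proposition \ref{prop:layer} gives $\E R_l\le\E R_0=1$. With $\eta:=\eul^{-4T}$ we define
\[
 \varphi(r):=\begin{cases}r/\eta&\mbox{if }r\le\eta\\1+\ln(r/\eta)&\mbox{if }r\ge\eta\end{cases}
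 \qquad\mbox{and}\qquad\Psi_l:=\E\varphi(R_l)\,.
\]
The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi'(r)=1/\max\{r,\eta\}$. In the manner of Nash \cite{Nash58}, we bound the decrement of $\Psi_l$ from below by a multiple of $\Psi_l^2$.

Let us fix an $l<L$ and drop the superscript. For $j\in\mathbb Z$ we define
\[
 r_j:=2^j\,,\qquad w_j:=\min\{1,r_j^2/\eta\}\,,\qquad q_j:=P(r_j\le\Delta'<2r_j)\,,
\]
where $\Delta':=\diam\{Y_1,\dots,Y_{N+1}\}$.

\emph{Step 1: A lower bound on the decrement.} By concavity we have $\varphi(R_l)-\varphi(R_{l+1})\ge\varphi'(R_l)(R_l-R_{l+1})$. Applying Proposition \ref{prop:layer} and Lemma \ref{lem:loss} conditionally on the first $l$ layers, we obtain
\begin{equation}\label{up-h1}
 \Psi_l-\Psi_{l+1}\ge c_N\kappa_{l+1}\,\E\bigl[\varphi'(\Delta^2)\,\Pi\bigr]\,,
\end{equation}
where $\Delta$ and $\Pi$ now refer to $Y_1,\dots,Y_{N+2}$. For $i\in\{N+1,N+2\}$, let $A_{j,i}$ be the event that
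\[
 r_j\le\diam\{Y_1,\dots,Y_N,Y_i\}<2r_j\,,\qquad\norm{Y_i-Y_1}\ge r_j/2\,,\qquad\norm{Y_i-Y_2}\ge r_j/2\,.
\]
Among three or more points there is always one that is at least half the diameter away from two others. Indeed, any third point is that far away from one of two points that attain the diameter. By exchangeability we thus have $P(A_{j,i})\ge q_j/(N+1)^3$. Given the network and $X_1,\dots,X_N$, the events $A_{j,N+1}$ and $A_{j,N+2}$ are independent and equally likely. By Jensen's inequality, their intersection therefore has probability at least $q_j^2/(N+1)^6$.

On this intersection we have $\Delta\le4r_j$ and $\Pi\ge\norm{Y_{N+1}-Y_1}\norm{Y_{N+2}-Y_2}\ge r_j^2/4$, and hence $\varphi'(\Delta^2)\Pi\ge w_j/64$. Since the intersections are disjoint for different $j$, Inequality \eqref{up-h1} gives
\begin{equation}\label{up-h2}
 \Psi_l-\Psi_{l+1}\ge c\,\kappa_{l+1}\sum_{j\in\mathbb Z}q_j^2w_j\,.
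\end{equation}

\emph{Step 2: An upper bound on $\Psi_l$.} We have $\Psi_l\le\E\varphi(\Delta'^2)$. Since $\varphi(r)/r$ is non-increasing and $\E\Delta'^2\le(N+1)^2$, the event $\Delta'>\eul^T$ contributes at most
\[
 (N+1)^2(1+6T)\eul^{-2T}\le C_1T/\kappa_*\,,
\]
where we used $T\ge\max\{1,\ln\kappa_*\}$. By the Cauchy-Schwarz inequality, the remaining contribution is at most
\[
 \sum_{r_j\le\eul^T}q_j\,\varphi(4r_j^2)\le4\Bigl(\sum_jq_j^2w_j\Bigr)^{1/2}\Bigl(\sum_{r_j\le\eul^T}\frac{\varphi(r_j^2)^2}{w_j}\Bigr)^{1/2}.
\]
In the last sum, the terms with $r_j^2\le\eta$ equal $w_j$ and add up to at most $4/3$. There are at most $6T$ other terms, and each is at most $(7T)^2$. Together this shows
\begin{equation}\label{up-h3}
 \Psi_l\le C\,T^{3/2}\Bigl(\sum_jq_j^2w_j\Bigr)^{1/2}+\frac{C_1T}{\kappa_*}\,.
\end{equation}

\emph{Step 3: Conclusion.} We claim that $\Psi_L\le CT^3/\kappa_*$. To see this, we may assume $\Psi_L>2C_1T/\kappa_*$. By \eqref{up-h2}, the same then holds for all $\Psi_l$ with $l<L$. Combining \eqref{up-h2} with \eqref{up-h3} now yields $\Psi_l-\Psi_{l+1}\ge c\,\kappa_{l+1}\Psi_l^2/T^3$, and therefore
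\[
 \frac1{\Psi_{l+1}}-\frac1{\Psi_l}\ge\frac{c\,\kappa_{l+1}}{T^3}\,.
\]
Summing over $l$ proves the claim. Since $\varphi(\eul^{-2T})=1+2T$, Markov's inequality finally gives $P(R_L\ge\eul^{-2T})\le CT^2/\kappa_*$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:hull}}
Here $c$ also depends on $\e$. By Example \ref{ex:hull} we may take $\kappa_*=2^{1-N}L/N$. We choose $c$ so small that Theorem \ref{thm:upper} with $T=2c\sqrt L$ bounds the failure probability of \emph{i)} by $\e/8$. This value of $T$ is permitted for large $L$. Proposition \ref{prop:deriv} with $t=2c\sqrt L$ shows that, for large $L$, part \emph{ii)} also fails with probability at most $\e/8$.

For \emph{iii)} we take $v=1$ and note that $s(D)\le1$. By Markov's inequality, with probability at least $1-\e$ the network satisfies \emph{i)} for at least three quarters of the pairs and \emph{ii)} for at least three quarters of the samples. In this case there is a ball of radius $\eul^{-2c\sqrt L}\sqrt{G_L}$ that contains the images of at least $n/2$ samples satisfying \emph{ii)}. Let us view the linear pieces as right-open intervals. Two of these samples that lie in the same piece are at most $2\eul^{-c\sqrt L}$ apart, so each piece contains at most $1+2n\eul^{-c\sqrt L}$ of them. Hence there are at least $(2/n+4\eul^{-c\sqrt L})^{-1}$ pieces.
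\end{proofof}

\begin{proofof}{Theorem \ref{thm:lower}}
We first replace the data set by a distribution on points $y_0=0,y_1,\dots,y_k$ with masses $1-p,w_1,\dots,w_k$, where $0<p\le1/2$. The point $y_0$ plays the role of the first sample. Let $\Gamma$ be the Gram matrix of $y_1,\dots,y_k$. For a neuron $h$ initialized by the diluted rule we define the positive semi-definite matrix
\[
 F(\Gamma,w)_{ij}:=2\sigma^{-2}\,\E\bigl(h(y_i)-h(y_0)\bigr)\bigl(h(y_j)-h(y_0)\bigr)\,.
\]
The vector $(\ip a{y_j}/\sigma)_j$ is distributed like $\Gamma^{1/2}\zeta$ with a standard normal $\zeta$. Hence $F$ indeed depends only on $\Gamma$ and $w$, it is continuous, and $F(t\Gamma,w)=tF(\Gamma,w)$ for $t>0$. The anchor $y_0$ causes no loss for the pairs $(y_0,y_j)$, so Proposition \ref{prop:layer} gives
\[
 F(\Gamma,w)_{jj}=(1-\vartheta\gamma_j)\,\Gamma_{jj}\,,\qquad\mbox{where}\quad\gamma_j:=\frac{\E\Lambda_z(0,y_j)}{\norm{y_j}^2}\le\frac12\,.
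\]
Here $z$ is the hull anchor, and $\Lambda_z$ is the loss for fixed $z$, see Lemma \ref{lem:rot}.

\emph{Step 1: Distant scales hardly interact.} Assume that $\norm{y_j}=Q^{-j}$ for $j=1,\dots,k$ and some $Q\ge4$. We claim that, whatever the angles between the points are,
\begin{equation}\label{low-h1}
 c_2w_j\le\gamma_j\le C_2\sum_{i=1}^kw_i\,Q^{-|i-j|/2}\,.
\end{equation}
For the lower bound, we consider the event that $N'=N$, that the first draw is $y_j$, that all other draws are $y_0$, and that $\lambda_1\in[1/4,3/4]$. It has probability at least $cw_j$, and on it we have $\Lambda_z(0,y_j)=2\lambda_1(1-\lambda_1)\norm{y_j}^2\ge\frac38\norm{y_j}^2$.

For the upper bound, we condition on the draws. If all of them equal $y_0$, there is no loss. Otherwise, let $i\ge1$ be the smallest positive index that is drawn. A given $i$ occurs with probability at most $Nw_i$. If $i\ge j$, then $\norm z\le Q^{-i}$, and part \emph{iii)} of Lemma \ref{lem:rot} gives $\Lambda_z(0,y_j)\le2Q^{j-i}\norm{y_j}^2$. If $i<j$, we use that the minimum in this lemma is at most $1$, and hence at most its square root. This gives
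\[
 \frac{\Lambda_z(0,y_j)}{\norm{y_j}^2}\le2\Bigl(\frac{\norm{y_j}}{\norm z}\Bigr)^{1/2}\le2\,Q^{-(j-i)/2}\,|u(\lambda)|^{-1/2}\,,
 \qquad u(\lambda):=\frac{\ip z{y_i}}{\norm{y_i}^2}\,.
\]
The function $u$ is affine on the simplex with $\max|u|=1$, so Lemma \ref{lem:affine} completes the proof of \eqref{low-h1}.

\emph{Step 2: A self-similar configuration.} Let $A:=2C_2/c_2\ge2$. We fix $Q\ge4$ such that $2A\sum_{i\ge1}Q^{-i/2}\le1$. Let $\mathcal G$ be the set of positive semi-definite $k\times k$ matrices with diagonal entries $Q^{-2j}$, and let
\[
 \mathcal W:=\Bigl\{w\in[0,1]^k:\ \sum_jw_j=p\mbox{ and }w_i\le Aw_j\mbox{ for all }i,j\Bigr\}\,.
\]
Both sets are non-empty, compact, and convex. On $\mathcal G\times\mathcal W$, Inequality \eqref{low-h1} yields
\begin{equation}\label{low-h2}
 c_2\le\gamma_j/w_j\le2C_2\,.
\end{equation}
Consequently, the formulas
\[
 \Gamma'_{ij}:=\frac{F(\Gamma,w)_{ij}}{\sqrt{(1-\vartheta\gamma_i)(1-\vartheta\gamma_j)}}\qquad\mbox{and}\qquad
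 w_j':=p\,\frac{w_j/\gamma_j}{\sum_iw_i/\gamma_i}
\]
define a continuous map of $\mathcal G\times\mathcal W$ into itself. By Brouwer's theorem it has a fixed point $(\Gamma,w)$. From $w'=w$ we see that all $\gamma_j$ have the same value $\gamma$, and \eqref{low-h2} applied to the smallest mass gives $\gamma\le2C_2p/k$. The equation $\Gamma'=\Gamma$ then reads
\[
 F(\Gamma,w)=(1-\vartheta\gamma)\,\Gamma\,.
\]
We now set $T_0:=3\ln Q$, and for $T\ge T_0$ we choose
\[
 k:=\lfloor T/T_0\rfloor\qquad\mbox{and}\qquad p:=\min\Bigl\{\frac12,\frac{kT}{6C_2\vartheta L}\Bigr\}\ge c\,\min\Bigl\{1,\frac{T^2}{\vartheta L}\Bigr\}\,.
\]
Then $\vartheta\gamma L\le T/3$ and $k\ln Q\le T/3$. After $L$ applications of $F(\cdot,w)$ to $\Gamma$, every diagonal entry is therefore at least
\begin{equation}\label{low-h3}
 (1-\vartheta\gamma)^LQ^{-2k}\ge\eul^{-2\vartheta\gamma L}\,\eul^{-2T/3}\ge\eul^{-4T/3}>\eul^{-2T}\,.
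\end{equation}

\emph{Step 3: Finite data sets and finite widths.} By continuity, the diagonal entries still exceed $\eul^{-2T}$ if we replace $w$ by a sufficiently close rational vector $\tilde w$ with total mass $\tilde p\in[p/2,p]$. Let $D$ be a data set in $\R^k$ that consists of $y_0=0$ and of points $y_1,\dots,y_k$ with Gram matrix $\Gamma$, where $y_j$ has relative frequency $\tilde w_j$. Note that $\diam D\le2/Q\le1$.

Let $\Gamma_l$ be the Gram matrix of the vectors $(\Phi_l(y_j)-\Phi_l(y_0))/\sqrt{G_l}$. Translating the data does not change the output of an anchored neuron. Given the first $l$ layers, $\Gamma_{l+1}$ is thus an average of $m_{l+1}$ independent matrices with mean $F(\Gamma_l,\tilde w)$, whose entries have second moments of at most $12\max_j(\Gamma_l)_{jj}^2$. By Chebyshev's inequality, the continuity of $F$, and induction, $\Gamma_L$ converges in probability to the $L$-th iterate of $F(\cdot,\tilde w)$ as $\min_lm_l\to\infty$. For large widths, all diagonal entries of $\Gamma_L$ therefore exceed $\eul^{-2T}$ with probability at least $1/2$. Independently of this, exactly one of $X,X'$ equals $y_0$ with probability $2\tilde p(1-\tilde p)\ge p/2$. This proves the assertion.
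\end{proofof}

\begin{proofof}{Theorem \ref{thm:simplex}}
We linearize around the equidistant configuration, as \cite{Ya19} does for batch normalization.

\emph{Step 1: A fixed anchor.} Let $\alpha:=\norm{x-z}^2$, $\beta:=\norm{y-z}^2$, and $r:=\norm{x-y}^2$, and let $\theta$ be the angle at $z$. By part \emph{ii)} of Lemma \ref{lem:rot} we have
\[
 \Omega(\alpha,\beta,r):=r-\Lambda_z(x,y)=r-\frac2\pi\Bigl(\sqrt{\alpha\beta-\chi^2}-\theta\chi\Bigr)\,,
\]
where $\chi:=(\alpha+\beta-r)/2$ and $\cos\theta=\chi/\sqrt{\alpha\beta}$. For $\tau\in[0,1]$, consider the point $\alpha=\beta=(1+\tau)/2$, $r=1$. There we have $\cos\theta=\tau/(1+\tau)$, so $\theta\in[\pi/3,\pi/2]$, and $\Omega$ is smooth near this point, uniformly in $\tau$. At this point we find
\[
 \partial_r\Omega=1-\frac\theta\pi=:U\,,\qquad\partial_\alpha\Omega=\partial_\beta\Omega=\frac{\theta-\sin\theta}\pi=:V\,,\qquad\Omega=\rho(\tau)=U+(1+\tau)V\,.
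\]
Note that $0<V<1/5$. Moreover, $\rho'(\tau)=V$, which decreases in $\tau$, so $\rho$ is increasing and concave. From now on let $\tau:=\sum_i\lambda_i^2$. The bounds on $\bar\rho$ follow from $\rho(0)=1-1/\pi$ and $\rho(1)=4/3-\sqrt3/\pi$. For \hull{+5} we have $\E\tau=1/3$, and hence $\bar\rho\le\rho(1/3)<0.73$.

\emph{Step 2: An invariant set of configurations.} Let $\mu:=\E[\tau V]=\bar\rho-\E U-\E V>0$ and $A:=2/\mu$. We call $x_1,\dots,x_n$ \emph{regular with scale} $t>0$ if there are numbers $e_j$ and $f_{jk}=f_{kj}$ with
\[
 \norm{x_j-x_k}^2=t\,(1+e_j+e_k+f_{jk})\,,\qquad|e_j|\le A\delta\,,\qquad|f_{jk}|\le\delta
\]
for all $j\ne k$. We also set $f_{jj}:=0$. The input data is regular with scale $1$. Let us apply a layer to a regular configuration, where by homogeneity we may assume $t=1$.

We fix $j\ne k$ and write $z=\sum_i\lambda_ix_{J_i}$. With probability $1-O(1/n)$ the indices $j,k,J_1,\dots,J_{N'}$ are distinct. In this case
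\begin{align*}
 \norm{x_j-z}^2&=\sum_i\lambda_i\norm{x_j-x_{J_i}}^2-\sum_{i<i'}\lambda_i\lambda_{i'}\norm{x_{J_i}-x_{J_{i'}}}^2\\
 &=\frac{1+\tau}2+e_j+\sum_i\lambda_i^2e_{J_i}+\tilde f_j\,,
\end{align*}
where $\tilde f_j:=\sum_i\lambda_if_{jJ_i}-\sum_{i<i'}\lambda_i\lambda_{i'}f_{J_iJ_{i'}}$ does not depend on $k$ and satisfies $|\tilde f_j|\le2\delta$. On the exceptional event, both $\Omega$ and its linearization are bounded. Taylor's formula therefore gives
\begin{equation}\label{sim-h1}
 \frac{\E\norm{H(x_j)-H(x_k)}^2}g=\rho_*+(\bar\rho-\mu)(e_j+e_k)+\E[V\tilde f_j]+\E[V\tilde f_k]+f_{jk}\,\E U+O\Bigl(\delta^2+\frac1n\Bigr)\,.
\end{equation}
Here $\rho_*:=\bar\rho+2\E[V\sum_i\lambda_i^2e_{J_i}]$ is independent of $j$ and $k$, and $|\rho_*-\bar\rho|\le A\delta$. If $\delta_0$ is small and $n\delta$ is large, then $\rho_*\ge\bar\rho-\mu/2$, and the error term is at most $\mu\delta/4$.

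The variable $\norm{H(x_j)-H(x_k)}^2/g$ is an average of $m$ independent non-negative terms, each of which is bounded by a constant times a $\chi_1^2$ variable. By Bernstein's inequality, see \cite[Theorem 2.8.1]{Ve18}, it deviates from its mean by more than $\mu\delta/4$ with probability at most $2\exp(-c\delta^2m)$. Assume that this happens for no pair. Then the total errors $E_{jk}$ satisfy $|E_{jk}|\le\mu\delta/2$, and \eqref{sim-h1} gives
\[
 \norm{H(x_j)-H(x_k)}^2=g\rho_*(1+e_j'+e_k'+f_{jk}')
\]
with $e_j':=((\bar\rho-\mu)e_j+\E[V\tilde f_j])/\rho_*$ and $f_{jk}':=(f_{jk}\E U+E_{jk})/\rho_*$. These numbers satisfy
\[
 |e_j'|\le\frac{(\bar\rho-\mu)A+1}{\bar\rho-\mu/2}\,\delta=A\delta\qquad\mbox{and}\qquad
 |f_{jk}'|\le\frac{(\bar\rho-\mu)+\mu/2}{\bar\rho-\mu/2}\,\delta=\delta\,.
\]
Hence the output is regular with scale $g\rho_*$.

By a union bound over the pairs and the layers, $\Phi_L(D)$ is, with probability at least $1-\e$, regular with a scale between $G_L(\bar\rho-A\delta)^L$ and $G_L(\bar\rho+A\delta)^L$. The remaining factor $1+O(\delta)$ can be absorbed into $C$.
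\end{proofof}

\appendix
\section{Appendix: Some elementary expectations}

This appendix collects two auxiliary results. Part \emph{ii)} of the first one is a form of the arc-cosine formula of Cho and Saul \cite{ChSa09}.

\begin{lemma}\label{lem:rot}
Let $a$ be rotation invariant with $\sigma^2:=\E\norm a^2/d\in(0,\infty)$, and for $x,y,z\in\R^d$ let
\[
 \Lambda_z(x,y):=2\sigma^{-2}\,\E\,\relu{-\ip a{x-z}\ip a{y-z}}\,.
\]
Then the following statements are true:
\begin{enumerate}
\item We have $\E|\ip ax\ip ay|\ge\frac2\pi\sigma^2\norm x\norm y$.
\item If $\theta$ is the angle between $x-z\ne0$ and $y-z\ne0$, then
\[
 \Lambda_z(x,y)=\tfrac2\pi\norm{x-z}\norm{y-z}(\sin\theta-\theta\cos\theta)\,.
\]
\item For $y,z\ne0$ we have $\Lambda_z(0,y)\le2\norm y^2\min\{\norm z/\norm y,\norm y/\norm z\}$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:rot}}
For $d=1$ the assertions are immediate. For $d\ge2$, the projection of $a$ onto a plane has a uniform direction and an independent length $R$ with $\E R^2=2\sigma^2$. For two unit vectors at angle $\theta$ in this plane, the product of their inner products with $a$ equals $R^2(\cos\theta-\cos\psi)/2$, where $\psi$ is uniform on $[-\pi,\pi]$ and independent of $R$.

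\emph{i).} The function $t\mapsto\E|t-\cos\psi|$ is even and convex, so it is at least $\E|\cos\psi|=2/\pi$.

\emph{ii).} This follows from $\E\relu{\cos\psi-\cos\theta}=(\sin\theta-\theta\cos\theta)/\pi$.

\emph{iii).} The integrand vanishes unless $\ip az$ lies between $0$ and $\ip ay$. In that case it is at most $|\ip az\ip ay|$, which gives $\Lambda_z(0,y)\le2\norm z\norm y$. It is also at most $R^2\norm y^2/4$, and it vanishes unless the cosine of the angle between $z$ and the projection of $a$ has modulus at most $\norm y/\norm z$. This event is independent of $R$ and has probability at most $\norm y/\norm z$, so $\Lambda_z(0,y)\le\norm y^3/\norm z$.
\end{proofof}

\begin{lemma}\label{lem:affine}
Let $\lambda$ be uniformly distributed on a probability simplex with at most $N$ vertices, and let $u$ be an affine function on this simplex with $\max|u|=1$. Then $\E|u(\lambda)|^{-1/2}\le C$, where $C$ depends only on $N$.
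\end{lemma}

\begin{proofof}{Lemma \ref{lem:affine}}
If $\max u-\min u\le1/2$, then $|u|\ge1/2$ everywhere. Otherwise the gradient of $u$ along the simplex has length at least $1/(2\sqrt2)$. The set $\{|u|\le t\}$ then lies in a slab of width $4\sqrt2\,t$, and hence $P(|u(\lambda)|\le t)\le Ct$ for all $t>0$. Integrating this bound gives the assertion.
\end{proofof}

\end{document}
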